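\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Self-Supervised Amortized Training Solves Nonconvex Optimal Control Globally: Landscape and Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators for \emph{open-loop} optimal control can be trained without labels by minimizing the control cost over random tasks. The existing scaling law concerns an exact minimizer of this loss and assumes that the optimal control depends continuously on the task. In the presence of obstacles, however, tasks have spurious local minima and the optimal control jumps. We prove that amortization itself overcomes these minima, provided that the horizon and the initial state are randomized in training. For nonlinear, possibly underactuated systems with arbitrary $C^2$ state costs, one fixed deformation of inputs and outputs decreases the loss of every suboptimal network. Consequently, with a logarithmic weight penalty \emph{every} critical point is nearly globally optimal, and plain stochastic gradient descent with decreasing weight decay converges to the global optimum. For a residual operator trained layer by layer, we prove a scaling law that includes the optimization error: excess cost $\eps$ is reached with $\widetilde O(\eps^{-(k+D/2+8)})$ simulated trajectories, where $D$ is the state dimension and $k$ is the intrinsic dimension of the environment. Any simulation-based method needs $\Omega(\eps^{-(k+D/2)})$ trajectories, even on convex tasks. No regularity of the solution operator is assumed.
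\end{abstract}

\section{Introduction}

Many applications of optimal control require solving the same problem over and over, for different obstacles, targets and initial states. Amortized optimization \cite{amos} replaces these solves by one trained model. Xu, Han and Lai \cite{xhl} train such a model by simulating the control it predicts and descending on the resulting cost. They bound the excess cost by $\widetilde O(n^{-\alpha/(d+k+2\alpha)})$, where $n$ is the number of tasks, $d$ and $k$ are the intrinsic dimensions of the initial state and the environment, and $\alpha$ is the H\"older exponent of the optimal control as a function of the task.

That bound describes the global minimizer of the empirical loss. Its relation to the network that training produces is stated in \cite[Section 3]{xhl} as an open problem, and there is good reason to expect a large gap. A trajectory that passes an obstacle on the wrong side is typically a local minimum of its own task. A network that outputs such trajectories receives no gradient from those tasks. Self-supervised training is indeed observed to stall at poor solutions, which has motivated supervised warm starts \cite{nguyen}. Obstacles also break the H\"older assumption, because the optimal control jumps where the best route changes side.

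We show that the amortized problem can be easier than its individual tasks. Suppose that a network uses a good route on some tasks and a bad route on neighboring ones. Its cost then jumps across the interface between them, and \emph{moving the interface} lowers the loss to first order. This helps only if the good route is already in use somewhere, and randomizing the horizon and the initial state ensures that it is. The tails of an optimal trajectory connect each task to a task of horizon zero, on which every control is optimal, so any excess cost must be picked up somewhere along the way. We turn this observation into an inequality whose constants do not depend on the network.

\subsection{Problem Setup}

A \emph{task} $\zeta=(\tau,x,z)$ consists of a horizon $\tau\in[0,1]$, an initial state $x\in\bT^D=(\bR/\bZ)^D$ and an environment parameter $z\in[0,1]^K$. We rescale time to $t\in[0,1]$. A control $u\in L^2([0,1];\bR^q)$, with norm $\|u\|$, has cost
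\begin{equation}\label{eq:cost}
J(\zeta;u)=\tau\int_0^1\Big(\tfrac12|u(t)|^2+B(X(t),z)\Big)\rd t+M(X(1),z),
\end{equation}
subject to
\begin{equation}\label{eq:dyn}
\dot X=\tau\big(a(X,z)+\Sigma u\big),\qquad X(0)=x .
\end{equation}
The value function is $V(\zeta)=\inf_uJ(\zeta;u)$. The following assumption holds throughout.

\begin{assumption}[Regularity of the data]\label{as:data}
$\Sigma\in\bR^{D\times q}$ is a constant matrix of any rank. The functions $a,B,M$ on $\bT^D\times\bR^K$ are bounded in $C^2(\bT^D)$ uniformly in $z$, and are Lipschitz in $z$ uniformly in $x$.
\end{assumption}

There is no convexity, smallness or controllability condition, so other periods and maximal horizons follow by rescaling. The torus only removes boundary terms. On $\bR^D$, if $B,M\ge0$ and $a$ grows linearly, trajectories of bounded cost from a bounded set stay in a fixed ball, outside of which the data can be cut off and periodized. In this way \eqref{eq:cost}--\eqref{eq:dyn} include the Gaussian bumps, the sigmoid mazes and the fixed-horizon unicycle of \cite{xhl}. Moving obstacles are included by adding a clock to the state.

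An \emph{operator} is a function $g(\zeta,t)\in\bR^q$, which assigns the control $g(\zeta)=g(\zeta,\cdot)$ to the task $\zeta$. Let $\mu$ be any probability measure on $[0,1]^K$, and let $\nu=\mathrm{Unif}[0,1]\otimes\mathrm{Unif}(\bT^D)\otimes\mu$. The self-supervised loss and the excess cost are
\[
\mR(g)=\bE_{\zeta\sim\nu}J(\zeta;g(\zeta)),\qquad \mE(g)=\mR(g)-\bE_{\zeta\sim\nu}V(\zeta).
\]
Thus $\mE$ compares $g$ with the \emph{global} optimum of every task.

\paragraph{Major Contributions.}
\begin{itemize}
\item \emph{A common descent direction.} One smooth deformation of inputs and outputs decreases the loss of every Lipschitz operator at rate at least $\mE(g)-C\eps$ (Theorem~\ref{thm:descent}).
\item \emph{Global convergence of ordinary training.} For Fourier-feature operators, all critical points of the logarithmically penalized loss are nearly optimal, and SGD with decreasing weight decay converges to the optimum from any initialization (Theorem~\ref{thm:sgd}).
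\item \emph{A scaling law for the trained network.} Layerwise training of a residual operator has polynomial cost. Its exponent exceeds the lower bound by $8$, in every dimension (Theorem~\ref{thm:scaling}).
\item \emph{The role of the horizon.} At a fixed horizon, spurious minima survive even when the initial state is uniformly distributed (Proposition~\ref{prop:stuck}).
\end{itemize}

\subsection{Structure of the Paper}
Section~\ref{sec:method} describes the gradients and the two algorithms. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:ext} treats prescribed horizons and initial states. Section~\ref{sec:related} discusses earlier work.

\section{Methodology}\label{sec:method}

Constants $C$ may depend on the dimensions, $\Sigma$, the bounds in the assumptions, and the fixed choices $\vartheta,\Psi,s,R$ below. They never depend on the operator, on $\eps$ or on $n$. An accuracy $\eps$ is \emph{admissible} if $\eps=\sigma^2$ and $1/\sigma\ge3$ is an integer.

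\subsection{Amortized Training}

We suppress $z$ in the Hamiltonian $H(x,p,u)=\frac12|u|^2+B(x)+p\cdot(a(x)+\Sigma u)$. For a task and a control, define the adjoint $P$ and two derived quantities by
\[
\dot P=-\tau\nabla_xH(X,P),\quad P(1)=\nabla M(X(1)),\qquad \hat H=H(X,P,u),\qquad r=u+\Sigma^\top P .
\]
Note that $\nabla_xH$ does not involve $u$. A \emph{rollout} computes $J,X,P,\hat H$ for one task and one control. By Gr\"onwall's inequality, $|P|+|\dot P|\le C$, and $(X,P)$ is $C$-Lipschitz in $(x,u)$. On bounded sets of controls it is also Lipschitz in $\tau$. The usual adjoint formulas are
\begin{equation}\label{eq:adj}
\partial_\tau J=\int_0^1\hat H\rd t,\qquad \nabla_xJ=P(0),\qquad \nabla_uJ=\tau r,\qquad \frac{\mathrm d\hat H}{\mathrm dt}=r\cdot\dot u ,
\end{equation}
the last one for Lipschitz $u$. In particular, $\mR'(g)[\delta g]=\bE_\nu\,\tau\int_0^1 r\cdot\delta g\rd t$.

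We next define the deformations. Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set
\begin{align*}
\chi(\tau)&=\vartheta\big(\tfrac\tau\eps-1\big)\,\vartheta\big(\tfrac{1-\tau}\eps\big),&
\beta(\tau)&=\tfrac1\eps\,\vartheta\big(3-\tfrac\tau\eps\big)+\vartheta\big(2-\tfrac{1-\tau}\eps\big),\\
\kappa(t)&=\frac{\vartheta(1-t/\eps)}{\eps\int_0^1\vartheta},&
\gamma(t)&=t-\int_0^t\kappa .
\end{align*}
The cutoff $\chi$ vanishes at both ends of the horizon interval. The weight $\beta$ is concentrated there, with $\tau\beta\le C$ and $\int_0^1\tau\beta\rd\tau\le C\eps$. On $[0,1]$, $\kappa$ is a nonincreasing probability density supported in $[0,\eps]$, and $\gamma(0)=\gamma(1)=0$.

\begin{definition}[Residual Block]\label{def:block}
Let $f=(f_1,\dots,f_6)$ be a smooth function of $\zeta$, with $f_2\in\bR^D$, $f_4\in\bR^q$ and the other entries scalar. The block with step $\eta$ maps $g$ to
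\[
(\mT_fg)(\zeta,t)=\Big(1-\eta\tfrac\chi\tau\kappa f_5-\eta\beta f_6\Big)\,
g\Big(\tau+\eta\chi f_1,\;x+\eta\chi f_2,\;z,\;t+\eta\tfrac\chi\tau\gamma f_3\Big)+\eta\tfrac\chi\tau\kappa f_4 .
\]
Its derivative at $\eta=0$ is
\[
\mA_fg=\chi f_1\partial_\tau g+\chi f_2\cdot\nabla_xg+\tfrac\chi\tau\gamma f_3\,\partial_tg+\tfrac\chi\tau\kappa\,(f_4-f_5g)-\beta f_6\,g .
\]
\end{definition}

A block places a residual layer before the inputs, and a gain and a bias after the output. Evaluating it involves neither the dynamics nor the cost. Write $\xi=\chi\,(f_1,f_2)$, and let $\dv$ denote the divergence in $(\tau,x)$. Define
\begin{align}
\ell^0_f(\zeta;u)&=\int_0^1\Big(-\chi f_3(1-\kappa)\hat H+\chi\kappa\, r\cdot(f_4-f_5u)-\tau\beta f_6\,r\cdot u\Big)\rd t,\label{eq:l0}\\
\ell_f(\zeta;u)&=-J\dv\xi-\xi\cdot(\partial_\tau J,\nabla_xJ)+\ell_f^0(\zeta;u).\label{eq:l}
\end{align}

\begin{lemma}[Gradient of a block]\label{lem:grad}
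For every Lipschitz operator $g$, we have $\mR'(g)[\mA_fg]=\bE_\nu\,\ell_f(\zeta;g(\zeta))$.
\end{lemma}

\begin{proof}
Fix $z$ and put $W(\zeta)=J(\zeta;g(\zeta))$. By the chain rule,
\[
\tau\int_0^1 r\cdot(\xi\cdot\nabla_{\tau,x}g)\rd t=\xi\cdot\nabla_{\tau,x}W-\xi\cdot(\partial_\tau J,\nabla_xJ).
\]
Since $\xi$ vanishes at $\tau=0,1$, the first term on the right integrates to $-\iint W\dv\xi$. By \eqref{eq:adj}, $\int\gamma\, r\cdot\partial_tg\rd t=-\int(1-\kappa)\hat H\rd t$. The other terms appear unchanged in \eqref{eq:l0}.
\end{proof}

The expression $\ell_f$ is linear in $f$, is computed from one rollout, and contains no derivative of $g$. It therefore stays bounded however steep the interfaces of a bounded operator become.

\subsection{Training Algorithms}

\textbf{Fourier-feature operator.} Regard $(\tau,x,z,t)$ as a point of a torus with period $1$ in $x$ and period $4$ in the other variables. Fix an integer $s\ge(D+K)/2+3$. Let $H^s$ be the Sobolev space on this torus, with $\langle g,g'\rangle_s=\sum_{|\alpha|\le s}\int\partial^\alpha g\cdot\partial^\alpha g'$. Put $g_\theta=\sum_j\theta_je_j$, where $\theta_j\in\bR^q$ and $e_j$ runs over the real Fourier modes of frequency at most $N$, normalized in $H^s$. Then $|\theta|=\|g_\theta\|_s$.

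\begin{algorithm}[htbp]
\caption{Self-Supervised SGD with Decreasing Weight Decay}\label{alg:sgd}
\begin{algorithmic}[1]
\Require Number of steps $n\ge2$, cutoff $N=\lceil n^{1/12}\rceil$, any $\theta_0$ with $|\theta_0|\le R$.
\For{$i=0,\dots,n-1$}
\State Draw $\zeta_i\sim\nu$ and set $\lambda_i=n^{-i/(12n)}$.
\State $\theta_{i+1}=\theta_i-n^{-2/3}\big(\nabla_\theta J(\zeta_i;g_{\theta_i}(\zeta_i))+2\lambda_i\theta_i\big)$
\EndFor
\State \Return $g_{\theta_n}$
\end{algorithmic}
\end{algorithm}

\textbf{Residual operator.} Fix a smooth $\Psi\ge0$, supported in $[-1,1]^{1+D+K}$, whose integer translates sum to one. Let
\[
S=\mathrm{diag}(\eps,\sigma I_D,\eps I_K),\qquad \Psi_\eps(h)=\Psi(S^{-1}h)/\det S .
\]
An offset $o\in[0,1]^{1+D+K}$ defines nodes $\zeta_j=S(o+j)$ and features $\psi_j(\zeta)=\Psi(S^{-1}(\zeta-\zeta_j))$, periodized in $x$. For uniform $o$ and bounded $F$,
\begin{equation}\label{eq:shift}
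\bE_o\sum_jF(\zeta_j)\psi_j=\Psi_\eps*F .
\end{equation}
Each block uses $f=\sum_j\theta_j\psi_j$, with weights in the polytope
\[
\Theta=\big\{f:\ |f_1|,|f_2|_\infty,|f_3|\le R,\ \ 0\le f_5,f_6\le R,\ \ |f_4|_\infty\le Rf_5\big\}.
\]
By linearity, $\ell_f(\zeta;u)=\sum_j\theta_j\cdot G_j(\zeta;u)$ for vectors $G_j$ read off from \eqref{eq:l}. By Lemma~\ref{lem:grad}, $G_j$ is an unbiased gradient of the loss in the weights of a new block initialized at the identity. Each block receives one Frank--Wolfe step.

\begin{algorithm}[htbp]
\caption{Self-Supervised Layerwise Training}\label{alg:res}
\begin{algorithmic}[1]
\Require Admissible $\eps$, any Lipschitz operator $g_0$ with $|g_0|_\infty\le R$.
\State Set $\eta=\eps^3$, $L=\lceil\eps^{-3}\log(1/\eps)\rceil$ and $n_b=\lceil\eps^{-(k+D/2+5)}\rceil$.
\For{$i=0,\dots,L-1$}
\State Draw a uniform offset $o$ and $n_b$ independent tasks from $\nu$.
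\State Let $\hat G_j$ be the batch mean of $G_j(\zeta;g_i(\zeta))$.
\State Choose $\theta_j\in\arg\min_{\theta\in\Theta}\theta\cdot\hat G_j$, taking $\theta_j=0$ if $\hat G_j=0$.
\State Set $g_{i+1}=\mT_fg_i$ with $f=\sum_j\theta_j\psi_j$.
\EndFor
\State \Return $g_L$
\end{algorithmic}
\end{algorithm}

\section{Global Convergence and Scaling Law of the Trained Operator}\label{sec:main}

Our first theorem concerns the loss itself and applies to any architecture.

\begin{theorem}[Common Descent Direction]\label{thm:descent}
For every admissible $\eps$ there is a smooth field $f^*$, depending only on $\eps$ and the control problem, such that every Lipschitz operator $g$ satisfies
\begin{equation}\label{eq:descent}
\mR'(g)[\mA_{f^*}g]\le-\mE(g)+C\eps .
\end{equation}
Moreover, $f^*=\Psi_\eps*F^*$, where $F^*$ takes values in $\Theta$ whenever $R\ge R_0$. The constants $C$ and $R_0$ do not depend on $\eps$, $\mu$ or $g$.
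\end{theorem}

The field $f^*$ is built from the value function. It is used only in the proofs, and neither algorithm knows it. A model also need not contain residual blocks to benefit from \eqref{eq:descent}, as the next result shows.

\begin{theorem}[Global Convergence]\label{thm:sgd}\leavevmode
\begin{enumerate}
\item[(a)] For $0<\lambda\le1$, every critical point $g\in H^s$ of $\mR(g)+\lambda\log(1+\|g\|_s^2)$ satisfies $\mE(g)\le C\lambda^{1/(s+3)}$.
\item[(b)] The last iterate of Algorithm~\ref{alg:sgd} satisfies $\bE\,\mE(g_{\theta_n})\le C(\log n)^{-1/(s+3)}$.
\end{enumerate}
\end{theorem}

The functional in (a) is coercive and weakly lower semicontinuous, so it has critical points. Part (b) does not rely on noise to cross barriers, since its proof applies equally to exact gradients. Its rate is slow. For a polynomial rate we use depth, together with a low-dimensionality assumption in the spirit of \cite{xhl}.

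\begin{assumption}[Low-dimensional environment]\label{as:dim}
For $0<\delta\le1$, the support of $\mu$ can be covered by $C\delta^{-k}$ balls of radius $\delta$.
\end{assumption}

\begin{theorem}[Scaling Law]\label{thm:scaling}\leavevmode
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:dim} hold and $R\ge R_0$. For all sufficiently small admissible $\eps$, Algorithm~\ref{alg:res} uses $n\le C\eps^{-(k+D/2+8)}\log(1/\eps)$ rollouts and returns an operator with $\bE\,\mE(g_L)\le C\eps$. Hence
\[
\bE\,\mE(g_L)\le C\Big(\frac{\log n}{n}\Big)^{\frac1{k+D/2+8}} .
\]
The operator has depth $\widetilde O(\eps^{-3})$ and $\widetilde O(\eps^{-(k+D/2+4)})$ nonzero trained weights.
\item[(b)] Let $K=k$ and let $\mu$ be uniform. For every $n$ there is a family of problems with convex tasks, satisfying Assumption~\ref{as:data} with bounds independent of $n$, with the following property. Any adaptive, randomized method that accesses the problem only through $n$ rollouts has expected excess cost at least $C^{-1}n^{-1/(k+D/2)}$ on some member of the family.
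\end{enumerate}
\end{theorem}

Part (a) accounts for the approximation, statistical and optimization errors together. Comparison with (b) shows that, in the worst case over this class, nonconvex tasks, discontinuous optimal controls and gradient-based training together cost at most a factor $\widetilde O(\eps^{-8})$. This power does not grow with the dimension.

\section{Proof of Main Theorems}\label{sec:proof}

We first outline the argument. Write $W(\zeta)=J(\zeta;g(\zeta))$ and $U=W-V\ge0$. Consider the operator that follows a near-optimal feedback for a short time and then calls $g$ from the state reached, with the remaining horizon. Its excess cost is essentially $U$ evaluated downstream. If $\xi$ is the displacement of the task, the loss therefore changes at rate $-\int U\dv\xi$. We choose $\xi$ with positive divergence, which semiconcavity permits with bounded fields. The modification is, to first order, a block of Definition~\ref{def:block}. This gives Theorem~\ref{thm:descent}. Theorem~\ref{thm:sgd} then needs a commutator estimate, and Theorem~\ref{thm:scaling} needs a second-order estimate that is uniform in $g$.

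\subsection{The Value Function}

Let $v^*=-\Sigma^\top\nabla_xV$. Parts (b) and (c) below are classical \cite{cs}, and we include short proofs.

\begin{lemma}[Value function]\label{lem:value}\leavevmode
\begin{enumerate}
\item[(a)] $\frac14\tau\|u\|^2-C\tau\le J(\zeta;u)-V(\zeta)\le\tau\|u\|^2+C\tau$.
\item[(b)] $V$ is $C$-Lipschitz, and $\nabla_x^2V\le CI$ in distributions. For every $z$, almost every $(\tau,x)$ and all $v\in\bR^q$,
\begin{equation}\label{eq:hjb}
H(x,\nabla_xV,v)-\partial_\tau V=\tfrac12|v-v^*|^2 .
\end{equation}
\item[(c)] If $V_1,V_2$ are Lipschitz on $\bT^D$ and $\nabla^2V_i\le CI$, then
\begin{gather*}
\int|\nabla V_1(x+h)-\nabla V_1(x)|\rd x\le C|h|,\qquad
\int|V_1(x+h)-V_1(x)-h\cdot\nabla V_1(x)|\rd x\le C|h|^2,\\
\int|\nabla V_1-\nabla V_2|^2\rd x\le C\|V_1-V_2\|_\infty .
\end{gather*}
\item[(d)] For every operator and every $(\tau,z)$, $\ \sigma\int|P(0)-\nabla_xV|\rd x\le D\int U\rd x+C\eps$.
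\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from $|J(\zeta;u)-M(x,z)-\frac\tau2\|u\|^2|\le C\tau(1+\|u\|)$.

(b) By (a), the infimum may be restricted to $\|u\|\le C$. There $J$ is uniformly Lipschitz in $\zeta$ and $\nabla_xJ$ is uniformly Lipschitz in $x$, which gives the first two claims. For $\tau>0$ a minimizer $u$ exists by weak compactness. It satisfies $r=0$, so it is Lipschitz and $\hat H$ is constant, equal to $\min_vH(x,P(0),v)$. The function $J(\cdot\,;u)$ touches $V$ from above. At a point of differentiability, \eqref{eq:adj} therefore gives $\nabla_xV=P(0)$ and $\partial_\tau V=\min_vH(x,\nabla_xV,v)$. Completing the square gives \eqref{eq:hjb}.

(c) The matrix measure $CI-\nabla^2V_i$ is positive semidefinite, and its trace has mass $CD$ by periodicity. Thus $\nabla^2V_i$ has bounded total variation. This gives the first inequality, and the second follows by integration along the segment. For the third, integrate by parts against $\Delta(V_1-V_2)$.

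(d) For $h=\pm\sigma$ times a coordinate vector, use the control $g(\zeta)$ from the state $x+h$. This gives $V(x+h)\le V(x)+U+P(0)\cdot h+C\eps$, and so
\[
(\nabla_xV-P(0))\cdot h\le U+C\eps+|V(x+h)-V(x)-h\cdot\nabla_xV| .
\]
Maximize over the sign, sum over the coordinates and apply (c).
\end{proof}

\subsection{A Smooth Near-Optimal Flux}

Smoothing the feedback $v^*$ at scale $\sigma$ would cost $O(\sigma)$, because of its jumps. Smoothing the flux of trajectories that it generates costs only $O(\sigma^2)$. This is the source of the term $D/2$ in Theorem~\ref{thm:scaling}.

\begin{lemma}[Flux]\label{lem:flux}
There are fields $\tilde m,\tilde v$, bounded by $C$ and with $\tilde m\ge0$, such that
\[
(m,\phi,w)=\Psi_\eps*\big(\tilde m,\ \tilde m(a+\Sigma\tilde v),\ \tilde m\tilde v\big)
\]
has the following properties for $\tau\in[0,1]$. We have $m>0$, and with $v=w/m$:
\begin{enumerate}
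\item[(i)] $-\partial_\tau m+\dv_x\phi=Q(\tau)$, where $2\le Q\le C$;
\item[(ii)] $|v|\le C$ and $|m(a+\Sigma v)-\phi|\le\sigma Q/(2D)$;
\item[(iii)] $\int_0^1\!\int m|v-v^*|^2\rd x\rd\tau\le C\eps$ for every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $V$ to $\tau<0$ and $\tau>1$ by its boundary values. Let $\tilde V$ be a mollification of $V$ in $x$ at scale $\eps$, and put $\tilde v=-\Sigma^\top\nabla_x\tilde V$ and $\tilde b=a+\Sigma\tilde v$. Lemma~\ref{lem:value}(b,c) gives a constant $\Lambda_0$ such that
\begin{equation}\label{eq:tilde}
\dv_x\tilde b=\dv_xa-\operatorname{tr}(\Sigma\Sigma^\top\nabla_x^2\tilde V)\ge-\Lambda_0,\qquad \int|\tilde v-v^*|^2\rd x\le C\eps .
\end{equation}
For $\Lambda>\Lambda_0\ge0$ and each $z$, solve
\[
-\partial_\tau\tilde m+\dv_x(\tilde m\tilde b)=\tilde Q:=2e^{\Lambda(2-\tau)}\quad\text{for }-1\le\tau\le2,\qquad \tilde m|_{\tau=2}=0 .
\]
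Along characteristics, in the time $2-\tau$, the derivative of $\tilde m$ is $\tilde Q-\tilde m\dv_x\tilde b$. Hence $0<\tilde m\le\tilde Q/(\Lambda-\Lambda_0)$ for $\tau<2$. Convolution gives (i) with $Q=\Psi_\eps*\tilde Q$, together with $0<m\le Q/(\Lambda-\Lambda_0)$ and $|v|\le\sup|\tilde v|$. Moreover,
\[
|m(a+\Sigma v)-\phi|(\zeta)=\Big|\int\Psi_\eps(h)\,\tilde m(\zeta-h)\big(a(\zeta)-a(\zeta-h)\big)\rd h\Big|\le C_1\sigma m,
\]
with $C_1\ge1$ independent of $\Lambda$. We fix $\Lambda=\Lambda_0+2DC_1$, which gives (ii).

For (iii) we use second differences, following Evans and Gomes \cite{eg}. Fix $z$, let a subscript $h\in\bR^D$ denote evaluation at $x+h$, and set
\[
I(h)=\frac12\int_0^1\!\!\int\tilde m\,|\tilde v-v^*_h|^2\rd x\rd\tau\ge0 .
\]
Apply \eqref{eq:hjb} at $x+h$ and integrate by parts using the equation for $\tilde m$:
\[
I(h)=\int_0^1\!\!\int\Big(\tilde m\big[\tfrac12|\tilde v|^2+B_h+(a_h-a)\cdot\nabla_xV_h\big]-\tilde QV_h\Big)\rd x\rd\tau-\Big[\int\tilde mV_h\rd x\Big]_{\tau=0}^{\tau=1}.
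\]
Now form $I(h)+I(-h)-2I(0)$. The second differences of $B$ and $V$ are $O(|h|^2)$ in $L^1(\bT^D)$, by Assumption~\ref{as:data} and Lemma~\ref{lem:value}(c). For the same reasons, so is the drift term
\[
(a_h+a_{-h}-2a)\cdot\nabla_xV_{-h}+(a_h-a)\cdot(\nabla_xV_h-\nabla_xV_{-h}).
\]
Since $I(0)\le C\eps$ by \eqref{eq:tilde} and $I(-h)\ge0$, we obtain $I(h)\le C(\eps+|h|^2)$.

By Jensen's inequality,
\[
m|v-v^*|^2(\zeta)\le\int\Psi_\eps(h)\,\tilde m(\zeta-h)\,|\tilde v(\zeta-h)-v^*(\zeta)|^2\rd h .
\]
Fix $h=(h_\tau,h_x,h_z)$ in the support of $\Psi_\eps$ and integrate in $(\tau,x)$. Replacing $v^*(\zeta)$ by $v^*(\tau-h_\tau,x,z-h_z)$ costs a factor $2$ and an additive $C\eps$, by the last inequality of Lemma~\ref{lem:value}(c). The range where $\tau-h_\tau\notin[0,1]$ contributes at most $C\eps$. What remains is bounded by a constant times $I(h_x)$ at the environment $z-h_z$. As $|h_x|^2\le D\eps$, this proves (iii).
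\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}

\begin{proof}
The functions $1-\chi$ and $\chi'$ vanish on $[2\eps,1-\eps]$. On $[0,2\eps]$ we have $\chi'\le C/\eps$ and $\beta\ge1/\eps$. On $[1-\eps,1]$ we have $\chi'\le0$ and $\beta\ge1$. Hence there is a constant $C_2$ with
\begin{equation}\label{eq:cut}
1-\chi+\chi'm\le C_2\beta .
\end{equation}
Take $f^*=(-m,\phi,m,w,m,2C_2)$. By Lemma~\ref{lem:flux}, it has the form $\Psi_\eps*F^*$ with $F^*\in\Theta$ for $R\ge R_0$. Here $\xi=\chi(-m,\phi)$, so $\dv\xi=\chi Q-\chi'm$. With $u=g(\zeta)$, the two terms containing $\int\hat H$ in \eqref{eq:l} cancel, and
\begin{equation}\label{eq:lstar}
\ell_{f^*}=-W\dv\xi-\chi\phi\cdot P(0)+\chi m\int_0^1\kappa\big(\hat H+r\cdot(v-u)\big)\rd t-2C_2\tau\beta\int_0^1 r\cdot u\rd t .
\end{equation}

\emph{The initial segment.} Since $H$ is quadratic in the control,
\[
\hat H+r\cdot(v-u)=H(X,P,v)-\tfrac12|u-v|^2 .
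\]
Also $H(X(t),P(t),v)\le H(x,P(0),v)+C\big(t+\int_0^t|u|\big)$. The monotonicity of $\kappa$ gives $\int_t^1\kappa\le\eps\kappa(t)$, and therefore
\[
\int_0^1\kappa(t)\int_0^t|u|\rd t'\rd t\le\eps\int_0^1\kappa|u|\rd t\le C\eps+\eps\int_0^1\kappa|u-v|\rd t .
\]
By Young's inequality, the last term is absorbed by $-\frac12\int\kappa|u-v|^2$ up to $C\eps^2$. The first integral in \eqref{eq:lstar} is thus at most $H(x,P(0),v)+C\eps$. Using also $r\cdot u\ge\frac12|u|^2-C$, we get
\begin{equation}\label{eq:l2}
\ell_{f^*}\le-W\dv\xi+\chi\big[mH(x,P(0),v)-\phi\cdot P(0)\big]+\tau\beta\big(C-C_2\|u\|^2\big)+C\eps .
\end{equation}

\emph{Replacing $P(0)$ by $\nabla_xV$.} The bracket is affine in $P(0)$, with slope $m(a+\Sigma v)-\phi$. By Lemma~\ref{lem:flux}(ii) and Lemma~\ref{lem:value}(d), the replacement changes its integral over $x$ by at most $\frac12Q\int U\rd x+C\eps$.

\emph{The terms containing $V$.} Write $W=V+U$. Integration by parts, \eqref{eq:hjb} and Lemma~\ref{lem:flux}(iii) give
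\[
\iint\Big(-V\dv\xi+\chi\big[mH(x,\nabla_xV,v)-\phi\cdot\nabla_xV\big]\Big)
=\iint\chi m\big[H(x,\nabla_xV,v)-\partial_\tau V\big]\le C\eps .
\]

Combining these estimates with Lemma~\ref{lem:grad},
\[
\mR'(g)[\mA_{f^*}g]\le\bE_\nu\Big[\big(-\tfrac12\chi Q+\chi'm\big)U+\tau\beta\big(C-C_2\|u\|^2\big)\Big]+C\eps .
\]
Since $Q\ge2$ and $U\ge0$, \eqref{eq:cut} and Lemma~\ref{lem:value}(a) bound the first term in the expectation by $-U+C_2\beta\tau(\|u\|^2+C)$. The terms in $\|u\|^2$ cancel, and $\bE_\nu\tau\beta\le C\eps$. This proves \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Multiply the coefficients of $\mA_{f^*}$ by a fixed smooth cutoff that equals $1$ on the unit box and is supported in $[-\frac12,\frac32]$ in each of the variables $\tau,z,t$. This gives an operator $\mA g=\mathbf c\cdot\nabla g+c_0g+c_1$ on the large torus, for which \eqref{eq:descent} still holds. Its coefficients are $O(\eps^{-2})$, and each derivative costs at most a factor $C/\eps$. Their $C^s$ norms are therefore at most $C\eps^{-s-2}$.

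\begin{lemma}[Commutator estimate]\label{lem:comm}
For $g\in H^{s+1}$ and $0\le i\le s$,
\[
\|\mA g\|_i\le C\eps^{-s-2}(1+\|g\|_{i+1}),\qquad |\langle g,\mA g\rangle_s|\le C\eps^{-s-2}(1+\|g\|_s^2).
\]
\end{lemma}

\begin{proof}
Both follow from the Leibniz rule. In the second, the only terms with $s+1$ derivatives on $g$ are $\int\partial^\alpha g\cdot(\mathbf c\cdot\nabla)\partial^\alpha g=-\frac12\int(\nabla\cdot\mathbf c)|\partial^\alpha g|^2$ with $|\alpha|=s$.
\end{proof}

Let $\Pi$ be the projection onto frequencies at most $N$. Our choice of $s$ gives $H^s\subset C^1$ and, by Cauchy--Schwarz on the Fourier coefficients,
\begin{equation}\label{eq:sob}
\|g\|_\infty\le C\|g\|_{s-1},\qquad \|g-\Pi g\|_\infty\le CN^{-1}\|g\|_{s-1}.
\end{equation}
Lemma~\ref{lem:value}(a) gives
\begin{equation}\label{eq:mom}
\bE_\nu\tau^2\|r\|^2\le C(1+\mE(g)),\qquad |\mR'(g)[\delta g]|\le C(1+\mE(g))^{1/2}\|\delta g\|_\infty .
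\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
At a critical point, $\mR'(g)[\delta g]=-2\lambda\langle g,\delta g\rangle_s/(1+\|g\|_s^2)$ for all $\delta g\in H^s$. By \eqref{eq:sob} and \eqref{eq:mom}, the functional $\langle g,\cdot\rangle_s$ is bounded in the $H^{s-1}$ norm, so $g\in H^{s+1}$. We may then take $\delta g=\mA g$. Theorem~\ref{thm:descent} and Lemma~\ref{lem:comm} give $\mE(g)\le C\eps+C\lambda\eps^{-s-2}$. Choose an admissible $\eps$ comparable to $\lambda^{1/(s+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
Let $F_\lambda(\theta)=\mE(g_\theta)+\lambda|\theta|^2$ and $g=g_\theta$. The derivative of $F_\lambda$ in the direction $\Pi\mA g$ equals
\[
\mR'(g)[\mA g]-\mR'(g)[\mA g-\Pi\mA g]+2\lambda\langle g,\mA g\rangle_s .
\]
Its absolute value is at most $|\nabla F_\lambda|\,\|\mA g\|_s$, and $\|g\|_{s+1}\le CN|\theta|$. Combining Theorem~\ref{thm:descent}, Lemma~\ref{lem:comm}, \eqref{eq:sob} and \eqref{eq:mom}, we find for all $\theta$ that
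\begin{equation}\label{eq:dom}
F_\lambda\le C\eps+C\eps^{-s-2}\Big[\lambda(1+|\theta|^2)+(1+|\theta|)\Big(N|\nabla F_\lambda|+N^{-1}(1+F_\lambda)^{1/2}\Big)\Big].
\end{equation}

It remains to show that the bracket is small on average along the iteration. Put $\eta=n^{-2/3}$ and
\[
\bar F_i=\bE F_{\lambda_i}(\theta_i),\qquad A_i=\bE|\nabla F_{\lambda_i}(\theta_i)|^2,\qquad p_i=\lambda_i\bE|\theta_i|^2 .
\]
For $\lambda\le1$ the gradient of $F_\lambda$ is $C$-Lipschitz, because $r$ is Lipschitz in $u$ and $\|g_\theta\|_\infty\le C|\theta|$. By \eqref{eq:mom}, the stochastic gradient has second moment at most $C(1+F_\lambda)$. Also $\lambda_i/\lambda_{i+1}-1\ge(\log n)/(12n)$. Taylor's formula therefore yields
\[
\bar F_{i+1}+\frac{\log n}{12n}\,p_{i+1}+\eta A_i\le\bar F_i+C\eta^2(1+\bar F_i).
\]
Since $n\eta^2=n^{-1/3}$ and $\bar F_0\le C$, it follows that $\bar F_i\le C$ and $\bar F_n\le\bar F_i+Cn^{-1/3}$ for all $i$. In particular, $\bE|\theta_i|^2\le Cn^{1/12}$. Summing the recursion, and the geometric series for $\lambda_i$, gives
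\[
\frac1n\sum_{i<n}A_i\le Cn^{-1/3},\qquad \frac1n\sum_{i<n}(\lambda_i+p_i)\le\frac C{\log n}.
\]
Now average \eqref{eq:dom} over $i$ and apply Cauchy--Schwarz:
\[
\bar F_n\le C\eps+C\eps^{-s-2}\Big[\frac1{\log n}+n^{1/24}\big(n^{1/12-1/6}+n^{-1/12}\big)\Big]\le C\eps+\frac{C\eps^{-s-2}}{\log n}.
\]
Choose an admissible $\eps$ comparable to $(\log n)^{-1/(s+3)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling}}

The Lipschitz constant of the operator may grow with each block. The next estimate does not depend on it.

\begin{lemma}[Second-order error]\label{lem:second}
Let $\eta=\eps^3$ with $\eps$ sufficiently small, and let $f=\sum_j\theta_j\psi_j$ with $\theta_j\in\Theta$. If $g$ is Lipschitz and $|g|_\infty\le R$, then the same holds for $\mT_fg$, and
\[
\big|\mR(\mT_fg)-\mR(g)-\eta\,\bE_\nu\ell_f(\zeta;g(\zeta))\big|\le C\eta^2\eps^{-2}.
\]
\end{lemma}

\begin{proof}
The field $f$ takes values in the convex set $\Theta$. The derivatives of order $i$ of $f$ and $\xi$ are $O(\eps^{-i})$. Fix $z$ and write
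\[
\Phi=\mathrm{id}+\eta\xi,\qquad \Gamma(t)=t+\delta\gamma(t),\qquad \delta=\eta\chi f_3/\tau .
\]
Then $\tau|\delta|\le C\eta$ and $|\delta|\le C\eta/\eps$. Both $\Phi-\mathrm{id}$ and $\Gamma-\mathrm{id}$ vanish on the boundary and have Lipschitz constant $O(\eps)$. So $\Phi$ and $\Gamma$ are diffeomorphisms of $[0,1]\times\bT^D$ and $[0,1]$. The gain lies in $[0,1]$, and $|f_4|_\infty\le Rf_5$ then gives $|\mT_fg|_\infty\le R$.

\emph{Step 1: one task.} Fix $\zeta$ and let $u=g(\Phi\zeta)$. Let $X,P,\hat H,r$ belong to the pair $(\zeta,u)$. Change the time variable from $t$ to $\Gamma(t)$. The cost $\tilde J$ of $(\mT_fg)(\zeta)$ is then given by \eqref{eq:cost}--\eqref{eq:dyn}, with the constant $\tau$ replaced by a variable speed $\rho$ and with the control $\tilde u$, where
\[
\rho=\frac{\tau}{1+\delta(1-\tilde\kappa)},\qquad
\tilde u=u+\eta\tfrac\chi\tau\tilde\kappa\,(f_4-f_5u)-\eta\beta f_6u,\qquad \tilde\kappa=\kappa\circ\Gamma^{-1}.
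\]
Both $\kappa$ and $\tilde\kappa$ are supported in $[0,2\eps]$, and $|\Gamma^{-1}(t)-t|\le|\delta|$. Thus $\|\tilde\kappa-\kappa\|_{L^1}\le C|\delta|/\eps$ and $\|\tilde\kappa\|^2_{L^2}\le C/\eps$, which give
\begin{equation}\label{eq:small}
\begin{gathered}
\|\rho-\tau\|_{L^1}+\tau\|\tilde u-u\|_{L^1}\le C\eta,\qquad \|\tilde u-u\|_\infty\le C\eta\eps^{-2},\\
\|\rho-\tau+\tau\delta(1-\kappa)\|_{L^1}+\eta\|\tilde\kappa-\kappa\|_{L^1}\le C\eta^2\eps^{-2}.
\end{gathered}
\end{equation}
By Gr\"onwall's inequality, the new trajectory satisfies $|\tilde X-X|\le C\eta$. The definition of $H$ gives the identity
\[
\tilde J-J=\int_0^1\Big(\rho H(\tilde X,P,\tilde u)-\tau\hat H-P\cdot(\dot{\tilde X}-\dot X)\Big)\rd t+M(\tilde X(1))-M(X(1)).
\]
Integrate by parts and expand to first order in $\tilde X-X$. By the adjoint equation, the linear terms reduce to $\int(\rho-\tau)\nabla_xH\cdot(\tilde X-X)=O(\eta^2)$. Using \eqref{eq:small},
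\begin{align*}
\tilde J-J&=\int_0^1\big(\rho H(X,P,\tilde u)-\tau\hat H\big)\rd t+O(\eta^2)\\
&=\int_0^1\big((\rho-\tau)\hat H+\tau r\cdot(\tilde u-u)\big)\rd t+O(\eta^2\eps^{-2})
=\eta\,\ell^0_f(\zeta;u)+O(\eta^2\eps^{-2}).
\end{align*}

\emph{Step 2: averaging.} Substitute $y=\Phi\zeta$. Up to $O(\eta^2\eps^{-2})$, the integral of $\tilde J$ over $(\tau,x)$ is
\[
\int\Big(J\big(\Phi^{-1}y;g(y)\big)+\eta\,\ell_f^0\big(\Phi^{-1}y;g(y)\big)\Big)\det\nabla\Phi^{-1}(y)\rd y ,
\]
in which the argument of $g$ is no longer displaced. We have
\[
\Phi^{-1}y=y-\eta\xi(y)+O(\eta^2\eps^{-1}),\qquad \det\nabla\Phi^{-1}(y)=1-\eta\dv\xi(y)+O(\eta^2\eps^{-2}).
\]
For a fixed control bounded by $R$, the function $J$ is bounded and has $C$-Lipschitz gradient in $(\tau,x)$. The function $\ell_f^0$ is bounded by $C$ and is $C/\eps$-Lipschitz in $(\tau,x)$. Expanding the integrand gives $J+\eta\ell_f+O(\eta^2\eps^{-2})$ at $(y;g(y))$, by \eqref{eq:l}. Finally, integrate over $z$.
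\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}(a)]
Condition on $g_i$ and the offset, and let $\bar G_j=\bE_\nu G_j(\zeta;g_i(\zeta))$. Each $G_j$ is bounded by $C/\eps$ and vanishes outside the support of $\psi_j$. Let $\nu_j$ be the $\nu$-measure of that support. Then $\sum_j\nu_j\le C$, and by Assumption~\ref{as:dim} at most $C\eps^{-(1+D/2+k)}$ of the $\nu_j$ are nonzero. By Cauchy--Schwarz,
\[
\bE\sum_j|\hat G_j-\bar G_j|\le\frac{C}{\eps\sqrt{n_b}}\sum_j\sqrt{\nu_j}\le\frac C\eps\Big(\frac{\eps^{-(1+D/2+k)}}{n_b}\Big)^{1/2}\le C\eps .
\]
Since $F^*(\zeta_j)\in\Theta$, the choice of $\theta_j$ gives
\[
\sum_j\theta_j\cdot\bar G_j\le\sum_jF^*(\zeta_j)\cdot\bar G_j+C\sum_j|\hat G_j-\bar G_j| .
\]
By \eqref{eq:shift}, Lemma~\ref{lem:grad} and linearity in $f$, the average over the offset of the first sum on the right is $\mR'(g_i)[\mA_{f^*}g_i]$. Theorem~\ref{thm:descent} and Lemma~\ref{lem:second} now yield
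\[
\bE\,\mE(g_{i+1})\le(1-\eta)\,\bE\,\mE(g_i)+C\eta\eps .
\]
Since $\mE(g_0)\le C$ and $(1-\eta)^L\le\eps$, we obtain $\bE\,\mE(g_L)\le C\eps$. The number of rollouts is $Ln_b$. Each block has at most $C\eps^{-(1+D/2+k)}$ nonzero weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}(b)]
We use the standard argument with independent bumps. Take the largest admissible $\eps$ with $\eps^{-(k+D/2)}\ge2n$. Split $\bT^D\times[0,1]^k$ into $\eps^{-(k+D/2)}$ cells with sides $\sigma$ in $x$ and $\eps$ in $z$, and with centers $(x_j,z_j)$. Let $\omega$ be smooth, supported in $(-\frac12,\frac12)^{D+k}$, and equal to its first coordinate on $[-\frac14,\frac14]^{D+k}$. Set $a=0$, $B=0$, $\Sigma=I$ and
\[
M(x,z)=c\,\eps\sum_j\varsigma_j\,\omega\Big(\frac{x-x_j}\sigma,\frac{z-z_j}\eps\Big),
\]
with independent uniform signs $\varsigma_j$. For a small fixed $c\le\frac18$ we have $\|\nabla_x^2M\|\le\frac12$, and Assumption~\ref{as:data} holds uniformly. Each task is then $\tau/2$-strongly convex.

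Suppose that $(x,z)$ lies in the part of cell $j$ corresponding to $[-\frac18,\frac18]^{D+k}$. The constant control $u^*=-\varsigma_jc\sigma(1,0,\dots,0)$ has $r=0$, so $J(\zeta;u)-V(\zeta)\ge\frac\tau4\|u-u^*\|^2$. For any fixed $u$, the average of this bound over $\varsigma_j$ is at least $\tau c^2\eps/4$.

A rollout depends only on the sign of the cell that contains $(X(1),z)$. After $n$ rollouts, at least half of the signs are therefore still conditionally uniform. The excess cost, averaged over the signs, is thus at least $\eps/C$.
\end{proof}

\section{Extension to Prescribed Horizons and Initial States}\label{sec:ext}

In an application one may care about a single horizon $\tau_0$ and initial state $x_0$. The operator of Theorem~\ref{thm:scaling} covers this case too. For $0<\delta\le\frac12$, draw $(\tau,x)$ uniformly among the points of $[0,1]\times\bT^D$ within distance $\delta$ of $(\tau_0,x_0)$, and apply the control $g(\tau,x,z)$ to the task $(\tau_0,x_0,z)$. Since $|g|_\infty\le R$, both $J$ and $V$ change by at most $C\delta$. The expected excess cost over $z\sim\mu$ is thus at most
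\[
C\delta+C\delta^{-D-1}\mE(g).
\]
If $x_0$ is independent of $z$ and has a bounded density, only the horizon needs to be perturbed, and the bound becomes $C\delta+C\delta^{-1}\mE(g)$.

Training only at the horizon of interest, in contrast, leaves spurious minima.

\begin{proposition}[Spurious minima at a fixed horizon]\label{prop:stuck}
Let $D=q=1$, $a=B=0$, $\Sigma=1$, $M(y)=-\cos4\pi y$, and fix $\tau\in[\frac12,1]$. There is a bounded operator $g(x)$, with positive excess cost for uniform $x$, that has the following property. If $|\Phi(x)-x|+\|\delta g(x)\|\le\frac1{16}$, then the control $g(\Phi(x))+\delta g(x)$ costs at least as much as $g(x)$ from the state $x$.
\end{proposition}

\begin{proof}
Let $Y$ be the set of points within $\frac18$ of $\bZ$. Let $y(x)$ minimize $|y-x|^2/(2\tau)+M(y)$ over $Y$, and let $g(x)$ be the constant control $(y(x)-x)/\tau$. By Jensen's inequality, $g(x)$ is optimal among controls ending in $Y$. Comparison with the integer nearest to $x$ gives $\cos4\pi y(x)\ge\frac34$, so $y(x)$ is within $\frac1{16}$ of $\bZ$. The perturbed control therefore ends in $Y$ and is no better. For $|x-\frac12|\le\frac1{16}$, steering to $\frac12$ improves on $g(x)$ by at least $\frac12\big((\frac5{16})^2-(\frac1{16})^2\big)>0$.
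\end{proof}

Taking $\Phi=\mathrm{id}$ shows that every output of $g$ is a local minimum of its own task. So the problems covered by Theorems~\ref{thm:sgd} and~\ref{thm:scaling} include ones on which descent on each task separately gets stuck.

\section{Related Works}\label{sec:related}

\textbf{Amortized optimization and control.} The starting point and the open question come from Xu, Han and Lai \cite{xhl}. Their results, like the optimality statement of \cite{gao} for mean-field control, concern exact minimizers of the amortized loss. Local minima of objective-based training are discussed in \cite{amos} and studied empirically in \cite{nguyen}. Li et al.\ \cite{li} obtain global convergence of training after making each instance convex with a proximal term. We know of no earlier global guarantee for self-supervised training of open-loop operators on tasks that have spurious local minima.

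\textbf{Policy gradient.} The closest results concern \emph{feedback} policies. They include conservative policy iteration \cite{kl}, gradient domination under exploratory initial distributions \cite{agarwal,br}, and global convergence for controlled diffusions with uniformly elliptic noise \cite{zl}. The use of a broad restart distribution, and the comparison with an optimal occupation measure, come from this literature. A feedback policy is automatically consistent along its own trajectories, so pointwise stationarity leads to the Bellman equation. An open-loop operator has no such consistency, and pointwise stationarity is not enough (Proposition~\ref{prop:stuck}). The new step here is that deforming the \emph{inputs} of the operator supplies the missing coupling between tasks, with bounds independent of its steepness.

\textbf{Tools.} Several ingredients are adapted from other areas.
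\begin{itemize}
\item \textbf{Calculus of variations.} The optimality of a regular field of extremals goes back to Weierstrass; see \cite{young}. Theorem~\ref{thm:descent} can be read as a quantitative form of this principle for arbitrary families of controls. Lemma~\ref{lem:grad} is an inner variation. Controlling a penalty by varying its weight is Struwe's monotonicity trick \cite{struwe}.
\item \textbf{Hamilton--Jacobi theory.} The use of semiconcavity to bound a dual transport equation follows Lin and Tadmor \cite{lt}. The second-difference estimate in Lemma~\ref{lem:flux} follows Evans and Gomes \cite{eg}.
\item \textbf{Architectures.} Joint deformation of a function's domain and values appears in image metamorphosis \cite{ty}. Growing a residual network by functional gradient steps appears in \cite{ns}.
\end{itemize}

\section{Conclusion and Broader Impact}

When one operator is trained over horizons and initial states, the local minima of individual tasks no longer prevent global optimization. The optimization error can then be included in a polynomial scaling law, with no continuity assumption on the optimal control. For practice, the analysis suggests randomizing the horizon even when only one horizon is needed, and giving the model a way to move its interfaces, through input warps or weight decay.

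The results have limits. We assume a constant input matrix, a quadratic control cost and exact rollouts, and the constants may grow rapidly with the dimension and the size of the data. Theorem~\ref{thm:descent} holds for all Lipschitz networks, but we prove convergence only for the two algorithms of Section~\ref{sec:method}, and not for a ReLU network trained with Adam. We do not know whether the logarithmic rate of Theorem~\ref{thm:sgd}(b) can be made polynomial, or whether the additive $8$ in Theorem~\ref{thm:scaling} can be removed.

\end{document}
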